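\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cO{\mathcal{O}}
\newcommand\hO{\widehat{\mathcal{O}}}
\newcommand\cI{\mathcal{I}}
\newcommand\cX{\mathcal{X}}
\newcommand\ve{\varepsilon}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dec}{dec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Causal orderings of monotone Bayesian networks]{Causal Orderings of Monotone Bayesian Networks from Logarithmically Many Samples}
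\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study causal discovery in Bayesian networks in which every variable is stochastically increasing in its parents. The possible causal orderings are those for which the distribution is conditionally increasing in sequence (CIS). We prove that for every distribution with a positive density these orderings form an antimatroid. This determines all ancestral relations implied by monotonicity and gives sharp upper bounds on the effects of binary treatments. We then show that, under decay of dependence, the set of CIS orderings of $m$ variables can be learned in polynomial time from $O(\log m)$ samples. The output is a confidence set that contains every CIS ordering and contains only orderings that are within $\ve$ of CIS at every node. We prove this for arbitrary monotone mechanisms on a finite ordered alphabet, and for linear models, where the error rate is optimal. No faithfulness, minimum edge strength, degree bound or equality of noise variances is assumed.
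\end{abstract}

\maketitle

\section{Introduction}

In many applications the signs of causal effects are known when their directions are not. Risk factors raise the chance of disease, diseases raise the chance of symptoms, and one failure makes another more likely. Knowledge of this kind is the basis of qualitative probabilistic networks \cite{Wel90} and signed causal diagrams \cite{VR10}, where the graph is taken as given. For undirected Gaussian models, positive dependence is also a powerful aid to estimation in high dimensions \cite{SH15,SGJ20}. This paper asks what it can do when the graph is directed and unknown.

Let $X=(X_1,\dots,X_m)$ have law $P$. We say that $X_v$ is \emph{stochastically increasing} in $X_A$ if $P(X_v\ge t\mid X_A=x_A)$ has a version that is increasing in $x_A$, for every $t$.

\begin{definition}
A directed acyclic graph (DAG) $G$ is a \emph{monotone DAG for $P$} if $P$ is Markov to $G$ and each $X_v$ is stochastically increasing in its parents $X_{\Pa(v)}$. An ordering of the variables is a \emph{CIS ordering} if each variable is stochastically increasing in its predecessors. We write $\cO(P)$ for the set of CIS orderings.
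\end{definition}

Every topological ordering of a monotone DAG is CIS, and the complete DAG along a CIS ordering is monotone. Thus $\cO(P)$ is exactly the set of causal orderings that monotonicity leaves possible.

The problem of finding a CIS ordering was studied by Lodhia, H\"utter, Uhler and Zwiernik \cite{LHUZ23}, whose paper is our starting point. For Gaussian $P$ they showed that one may repeatedly delete any variable whose regression on the remaining variables has non-negative coefficients \cite[Theorem 6.2]{LHUZ23}. Their proof is a computation with Schur complements. They also showed that a thresholded version of this procedure is consistent when $P$ is fixed and the sample size $n$ tends to infinity \cite[Theorem 6.4]{LHUZ23}. That argument relies on a gap, the distance from zero of the most negative coefficient in each of exponentially many regressions. Without a gap the procedure can fail, already for five variables (Example~\ref{ex:stuck}).

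To use positivity for causal inference, more is needed. Monotonicity is a nonparametric assumption, so the theory should not depend on Gaussianity. The guarantees should hold uniformly, and for $m$ much larger than $n$. Finally, one CIS ordering supports no causal claim, since another may reverse it. One needs the whole set $\cO(P)$, which can have $m!$ elements.

Our main results construct, in polynomial time, a description of a set $\hO$ of orderings such that with high probability
\begin{equation}\label{eq:sandwich}
\cO(P)\;\subseteq\;\hO\;\subseteq\;\cO_\ve(P).
\end{equation}
Here $\cO_\ve(P)$ consists of the orderings in which \emph{every} conditional law is within $\ve$ of a monotone one. We establish \eqref{eq:sandwich} in two settings, each with its own measure of distance.
\begin{enumerate}
\item For arbitrary monotone mechanisms on a finite ordered alphabet, $O(\log m)$ samples and $O(m^2\log m)$ time suffice for each fixed $\ve$. We assume that conditional probabilities are bounded below and that $P$ satisfies a spatial mixing condition, at an arbitrary rate (Theorem~\ref{th:discrete}).
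\item For linear models whose correlation matrix has bounded row sums and smallest eigenvalue bounded below, \eqref{eq:sandwich} holds with $\ve=O(\sqrt{(\log m)/n})$ (Theorem~\ref{th:linear}). This rate is optimal, and the bound on row sums cannot be dropped (Proposition~\ref{prop:lower}).
\end{enumerate}
In both cases one can compute in polynomial time a member of $\hO$, and all pairs $(u,v)$ such that $u$ precedes $v$ throughout $\hO$. On the event \eqref{eq:sandwich}, each such pair is a true ancestral relation, and every precedence shared by all of $\cO_\ve(P)$ is found. At the population level no decay of dependence is needed: the deletion algorithm of \cite{LHUZ23} is correct for every distribution with a positive density (Theorem~\ref{th:population}).

The difficulty in the noisy case is that the CIS property is not preserved by marginalization. Deleting a variable that is only nearly monotone in the others can enlarge the violation at the next step, and there are $m$ steps. We avoid this by letting the test for a variable use variables that have \emph{already been deleted}. Such a test only becomes easier as the algorithm proceeds, so the algorithm cannot get stuck. The work lies in proving that these weaker tests still force monotonicity, with an error that does not grow with $m$.

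We now compare with other work. Faithfulness alone does not permit uniformly consistent causal inference \cite{RSSW03}. High-dimensional guarantees are known under strong faithfulness \cite{KB07}, which is restrictive \cite{URBY13}, under equal noise variances \cite{CDW19}, and for linear models with non-Gaussian noise \cite{WD20}. Confidence sets for causal orderings, and their use for bounding ancestral relations, are due to Wang, Kolar and Drton \cite{WKD23}. Their sets are for additive noise models, are computed by branch and bound, are asymptotically valid when $n$ is much larger than $m^2$, and are uninformative in the linear Gaussian case. Rey et al.\ \cite{RNSM26} exploit non-negative weights in a continuous program, and analyze it in the population limit with equal noise variances. Hore et al.\ \cite{HSBS25} use stochastic monotonicity to test a single conditional independence. To our knowledge there is no earlier nonparametric or high-dimensional guarantee for finding CIS orderings. Throughout, our causal statements assume that there are no hidden confounders.

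\subsection{Outline}
Section~\ref{sec:structure} describes the structure of $\cO(P)$ and its causal consequences. Section~\ref{sec:examples} gives three examples. Section~\ref{sec:linear} proves \eqref{eq:sandwich} for linear models, together with the lower bound. Section~\ref{sec:discrete} proves \eqref{eq:sandwich} for general monotone mechanisms and does not depend on Section~\ref{sec:linear}.

\subsection{Notation}
Let $V=\{1,\dots,m\}$ with $m\ge2$. We abbreviate $A\cup\{v\}$ and $A\setminus\{v\}$ to $A+v$ and $A-v$. For an ordering $\sigma$ of $V$, the set of elements strictly before $v$ is $\pr_\sigma(v)$. These sets and $V$ are the \emph{initial segments} of $\sigma$. Inequalities between vectors or matrices are entrywise, and increasing means non-decreasing in each coordinate. The vector $e_j$ is the $j$th unit vector, and $\one$ is the all-ones vector.

We write $\E_A$ for conditional expectation given $X_A$, which is an orthogonal projection in $L^2(P)$. The inner product and norm of that space are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A random vector is \emph{associated} if any two bounded increasing functions of it have non-negative covariance. Increasing functions of independent variables are associated \cite{EPW67}.

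\section{Structure of the set of CIS orderings}\label{sec:structure}

\subsection{Hereditary rules}

\begin{definition}
A \emph{rule} declares each pair $(v,A)$ with $A\subseteq V-v$ to pass or fail. It is \emph{hereditary} if $(v,A')$ passes whenever $(v,A)$ passes and $A'\subseteq A$. It \emph{accepts} an ordering $\sigma$ if $(v,\pr_\sigma(v))$ passes for every $v$.
\end{definition}

The non-empty sets of orderings accepted by hereditary rules are the antimatroids, described by their basic words; see \cite{KLS91} and \cite[Appendix A]{Ber25}. Given a rule and $S\subseteq V$, \emph{peeling towards $S$} is the following procedure. Start with $A=V$. While some $v\in A\setminus S$ is such that $(v,A-v)$ passes, delete one such $v$ from $A$. This takes at most $m^2$ evaluations of the rule. The next lemma is standard.

\begin{lemma}\label{lem:peel}
Consider a hereditary rule that accepts at least one ordering.
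\begin{enumerate}
\item[(a)] Let $\sigma,\tau$ be accepted and let $B$ be an initial segment of $\sigma$. Rearranging this segment according to $\tau$ gives an accepted ordering.
\item[(b)] Among the initial segments of accepted orderings that contain $S$ there is a smallest one, $\cl(S)$. Peeling towards $S$ ends at $\cl(S)$, whatever choices are made.
\item[(c)] Peeling towards $\emptyset$ lists an accepted ordering in reverse. The set $\cl(v):=\cl(\{v\})$ consists of $v$ and the elements that precede $v$ in every accepted ordering.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the new predecessor set of $v\in B$ is contained in $\pr_\tau(v)$, and the other predecessor sets do not change.

For (b), let peeling end at $A$ and let $\tau$ be any accepted ordering. List $A$ according to $\tau$, followed by the deleted elements in reverse order of deletion. This ordering is accepted and has $A$ as an initial segment. Now let $B\supseteq S$ be an initial segment of $\tau$. If $A\not\subseteq B$, the $\tau$-last element $v$ of $A$ lies outside $B$, hence outside $S$. Since $A-v\subseteq\pr_\tau(v)$, it could have been deleted, a contradiction. So $A\subseteq B$. Part (c) is the case $S=\emptyset$ or $S=\{v\}$.
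\end{proof}

\subsection{Distributions with a positive density}

We say that $P$ has a \emph{positive density} if it has the same null sets as some product of probability measures on $\R$. The variables may be discrete, continuous or mixed. The main result of this section is the following.

\begin{theorem}\label{th:population}
Suppose $P$ has a positive density and $\cO(P)\ne\emptyset$. Then $\cO(P)$ is the set of orderings accepted by a hereditary rule. Whenever $A+v$ is an initial segment of a CIS ordering, this rule passes $(v,A)$ if and only if $X_v$ is stochastically increasing in $X_A$.
\end{theorem}

Every set visited by peeling is an initial segment of an accepted ordering. So peeling simply deletes variables that are stochastically increasing in the remaining ones, as in \cite{LHUZ23}.

Let $\cI\subseteq L^2(P)$ consist of the functions that have an increasing Borel version $\R^V\to[0,1]$. It is closed, since we may take the $\limsup$ along an almost surely convergent subsequence. Call $A\subseteq V$ \emph{order preserving} if $\E_A\cI\subseteq\cI$. The theorem rests on the following lemma.

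\begin{lemma}\label{lem:preserve}
Let $P$ have a positive density.
\begin{enumerate}
\item[(a)] Let $v\notin A$ and let $A+v$ be order preserving. Then $A$ is order preserving if and only if $X_v$ is stochastically increasing in $X_A$. Hence an ordering is CIS if and only if all its initial segments are order preserving.
\item[(b)] If $A$ and $B$ are order preserving, so is $A\cap B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\varphi(x)=g(x_A)$ almost everywhere. By Fubini's theorem there is a $y\in\R^{V\setminus A}$ with $\varphi(x_A,y)=g(x_A)$ for almost every $x_A$. We draw two conclusions. An element of $\cI$ that is a function of $X_A$ has an increasing version depending only on $x_A$. And a random variable that is almost surely both a function of $X_A$ and a function of $X_B$ is a function of $X_{A\cap B}$.

(a) If $A$ is order preserving, apply $\E_A$ to the indicator of $\{x_v\ge t\}$. Conversely, choose increasing versions $S_t(x_A)$ of $P(X_v\ge t\mid X_A=x_A)$ for rational $t$, and put
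\begin{equation}\label{eq:quantile}
f(x_A,u)=\sup\{t\in\mathbb Q: S_t(x_A)>1-u\}.
\end{equation}
This function is increasing. For almost every $x_A$ and $U$ uniform on $(0,1)$, the variable $f(x_A,U)$ has the conditional law of $X_v$. Given $\varphi\in\cI$, let $\psi(x_A,x_v)$ be an increasing version of $\E_{A+v}\varphi$, extended to $x_v=\pm\infty$ by limits. Then $\E_A\varphi=\int_0^1\psi(x_A,f(x_A,u))\,du$ is increasing. The last assertion follows by downward induction from $V$.

(b) By von Neumann's theorem \cite{vN50}, powers of a product of two orthogonal projections converge strongly to the projection onto the intersection of their ranges. By the first paragraph, $(\E_A\E_B)^k\varphi\to\E_{A\cap B}\varphi$. If $\varphi\in\cI$, every term lies in the closed set $\cI$, and so does the limit.
\end{proof}

The iteration in (b) is a two-block Gibbs sampler; see \cite{DKS10} for this view of alternating projections. Note also that \eqref{eq:quantile}, applied along a CIS ordering, writes $X$ as an increasing function of independent variables. This gives the classical fact that $X$ is associated, and remains so conditionally on an initial segment.

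\begin{proof}[Proof of Theorem~\ref{th:population}]
Let $(v,A)$ pass if $A\subseteq\pr_\tau(v)$ for some $\tau\in\cO(P)$. This rule is hereditary and accepts every CIS ordering. Suppose $(v,A)$ passes and $A+v$ is order preserving. Then
\[
A=(A+v)\cap\pr_\tau(v)
\]
is order preserving by Lemma~\ref{lem:preserve}, and so $X_v$ is stochastically increasing in $X_A$. By downward induction, every accepted ordering is CIS.

It remains to show that $(v,A)$ passes when $A+v$ is an initial segment of some $\sigma\in\cO(P)$ and $X_v$ is stochastically increasing in $X_A$. In this case $A$ is order preserving. Move $v$ to the end of the segment $A+v$. Each initial segment of the new ordering is an initial segment of $\sigma$ or the intersection of one with $A$. The new ordering is therefore CIS, and in it the predecessor set of $v$ is $A$.
\end{proof}

\subsection{Causal consequences}

We read a DAG causally in the usual way, with interventions defined by truncated factorization \cite{Pe09}. The closure operator of Theorem~\ref{th:population} then has a direct meaning.

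\begin{corollary}\label{cor:causal}
Suppose $P$ has a positive density and $\cO(P)\neq\emptyset$.
\begin{enumerate}
\item[(a)] A vertex $u\ne v$ is an ancestor of $v$ in every monotone DAG for $P$ if and only if $u\in\cl(v)$.
\item[(b)] Let $X_u\in\{0,1\}$ be non-constant, let $A=\cl(u)-u$, and let $\varphi\in\cI$. In every monotone DAG for $P$,
\begin{align*}
0&\le\E[\varphi\mid \mathrm{do}(X_u=1)]-\E[\varphi\mid \mathrm{do}(X_u=0)]\\
&\le\E\big[\E[\varphi\mid X_A,X_u=1]-\E[\varphi\mid X_A,X_u=0]\big].
\end{align*}
A single monotone DAG attains the upper bound for all $\varphi$.
\end{enumerate}
\end{corollary}

\begin{proof}
A vertex is an ancestor of $v$ exactly when it precedes $v$ in every topological ordering. So (a) follows from Lemma~\ref{lem:peel}(c).

For (b), let $B$ be the predecessor set of $u$ in a topological ordering of the DAG. Then $A\subseteq B$. The interventional means are $\E\,g_i(X_B)$, where $g_i(X_B)=\E[\varphi\mid X_B,X_u=i]$. By Lemma~\ref{lem:preserve}(a), the functions $g_0\le g_1$ and $\pi=P(X_u=1\mid X_B)$ are increasing. This gives the lower bound.

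Take $\tau\in\cO(P)$ with initial segment $\cl(u)$. By minimality, $\pr_\tau(u)=A$. Hence $X$ is associated given $X_A$, and
\[
\E[\varphi\mid X_A,X_u=1]=\frac{\E_A[g_1\pi]}{\E_A\pi}\ge\E_Ag_1 .
\]
The same computation with $1-\pi$ gives $\E[\varphi\mid X_A,X_u=0]\le\E_Ag_0$. Taking expectations proves the upper bound, and the complete DAG along $\tau$ attains it.
\end{proof}

The displayed inequality is the familiar argument for the sign of confounding bias \cite{VR10}. What Theorem~\ref{th:population} adds is that a smallest adjustment set exists and can be computed from $P$.

\section{Illustrative examples}\label{sec:examples}

The first example shows that monotonicity can orient edges about which conditional independence says nothing.

\begin{example}
Let $X_1,X_2,X_3$ be binary, with $P(X_1=1)=\frac12$ and
\begin{align*}
P(X_2=1\mid X_1)&=0.45+0.1X_1,\\
P(X_3=1\mid X_1,X_2)&=0.1+0.4X_1+0.4X_2.
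\end{align*}
No conditional independence holds, so all six complete DAGs are faithful to $P$. Given either value of $X_3$, the odds ratio of $X_1$ and $X_2$ is $121/225<1$. Hence neither can be last in a CIS ordering, and $\cO(P)=\{123,213\}$. Both variables are ancestors of $X_3$. The effect of $X_1$ on $X_3$ is $0.44$ or $0.40$, and the first value is the bound of Corollary~\ref{cor:causal}(b) with $A=\emptyset$.
\end{example}

The positive density in Theorem~\ref{th:population} cannot be omitted.

\begin{example}
Let $X_1,X_2$ be independent fair bits, $X_3=X_1+X_2$ and $X_4=X_1$. Both $1234$ and $4231$ are CIS. If $\cO(P)$ came from a hereditary rule, Lemma~\ref{lem:peel}(a) would make $2341$ CIS. It is not, because $X_4=X_3-X_2$.
\end{example}

The last example explains why the noisy case needs a different test.

\begin{example}\label{ex:stuck}
Let $\xi_1,\dots,\xi_5$ be independent centered Gaussians, with $\Var\xi_2=2$ and all other variances $1$. For $0<t\le\frac12$, put $X_1=\xi_1$, $X_2=\xi_2$ and
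\[
X_3=X_1+tX_2+\xi_3,\quad X_4=X_1+\xi_4,\quad X_5=X_1+X_3+X_4+\xi_5 .
\]
The first row of the precision matrix is $(4,t,0,0,-1)$. So the smallest coefficient in the regression of $X_1$ on the other variables is $-t/4$. After $X_1$ is deleted, the precision matrix becomes
\[
\begin{bmatrix}
\frac12+\frac34t^2&-t&0&\frac t4\\
-t&2&1&-1\\
0&1&2&-1\\
\frac t4&-1&-1&\frac34
\end{bmatrix}.
\]
Each of the four remaining regressions now has a coefficient that is at most $-t/3$. Consider the procedure that deletes a variable when all its coefficients exceed $-\eta$. For any $0<\eta\le\frac17$, take $t=\frac72\eta$. The procedure may delete $X_1$ and then cannot continue, even if it is given the exact covariance matrix.
\end{example}

\section{Noisy recovery in linear models}\label{sec:linear}

In this section $X$ is centered and standardized, with positive definite correlation matrix $\Sigma$. Let $b(j,A)=(\Sigma_{A,A})^{-1}\Sigma_{A,j}$ be the coefficient vector in the regression of $X_j$ on $X_A$. Put
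\[
\Delta(j,A)=\min_{\beta\in\R^A,\ \beta\ge0}\Var\big((b(j,A)-\beta)^\top X_A\big).
\]
This is the increase in residual variance caused by requiring non-negative coefficients. Let $\cO_\ve(\Sigma)$ be the set of orderings with $\Delta(j,\pr_\sigma(j))\le\ve$ for all $j$.

The set $\cO_0(\Sigma)$ contains the topological orderings of every acyclic model $X=\Lambda X+\xi$ with $\Lambda\ge0$ and uncorrelated noise. For Gaussian $P$ it equals $\cO(P)$ \cite[Theorem 2.1]{LHUZ23}. If it is non-empty, then $(I-\Lambda)^{-1}\ge0$ gives $\Sigma\ge0$. We assume known bounds
\begin{equation}\label{eq:class}
\max_j\sum_v\Sigma_{jv}\le M,\qquad\lambda_{\min}(\Sigma)\ge\lambda>0.
\end{equation}
Necessarily $\lambda\le1\le M$.

\subsection{A linear programming rule}

Let $\widehat\Sigma$ be an estimate of $\Sigma$ and let $\delta>0$. We let $(j,A)$ pass if there is a $\beta\in\R^V$ such that, with $\hat r=\widehat\Sigma(e_j-\beta)$,
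\begin{equation}\label{eq:LP}
\beta\ge0,\quad\|\beta\|_1\le M-1,\quad
\hat r\ge\lambda e_j-M\delta\one,\quad
\hat r_a\le M\delta\ \text{ for all }a\in A.
\end{equation}
The constraints on $A$ are those of the Dantzig selector \cite{CT07}. Here, however, $\beta$ need not be supported on $A$. Shrinking $A$ only removes constraints, so the rule is hereditary. Let $\hO$ be the set of orderings it accepts.

\begin{theorem}\label{th:linear}
Suppose that $\cO_0(\Sigma)\ne\emptyset$, that \eqref{eq:class} holds, and that $|\widehat\Sigma_{uv}-\Sigma_{uv}|\le\delta$ for all $u,v$. Then
\[
\cO_0(\Sigma)\subseteq\hO\subseteq\cO_\ve(\Sigma),\qquad\ve=\frac{20M^4\delta}{\lambda^2}.
\]
\end{theorem}

For Gaussian data, the sample correlation matrix satisfies the hypothesis with probability $1-\gamma$ for $\delta=C\sqrt{\log(m/\gamma)/n}$, with $C$ universal. For Gaussian copulas the same holds for an estimate based on Kendall's tau \cite{LHYLW12}. By Lemma~\ref{lem:peel}, finding a member of $\hO$ takes at most $m^2$ linear programs, and finding all precedences common to $\hO$ takes at most $m^3$.

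The second inclusion is a consequence of the following lemma. Its proof repeatedly substitutes the vectors $\beta$ for deleted variables, much as in the push method of \cite{ACL06}.

\begin{lemma}\label{lem:push}
Under the hypotheses of Theorem~\ref{th:linear}, put $\theta=4M^2\delta/\lambda$. Let $A$ be an initial segment of an ordering in $\hO$, and let $j\notin A$. There is a $\bar\beta\ge0$ supported on $A$ such that $\|\bar\beta\|_1\le2M$,
\[
\Sigma(e_j-\bar\beta)\ge-\theta\one,\qquad
\Var\big((b(j,A)-\bar\beta_A)^\top X_A\big)\le\ve .
\]
\end{lemma}

\begin{proof}
By heredity, $(l,A)$ passes for every $l\notin A$. Let $\beta^l$ be a corresponding solution of \eqref{eq:LP}, and put $r^l=\Sigma(e_l-\beta^l)$. Since $\|e_l-\beta^l\|_1\le M$,
\begin{equation}\label{eq:res}
r^l\ge\lambda e_l-2M\delta\one,\qquad |r^l_a|\le2M\delta\quad(a\in A).
\end{equation}
Let $U=\{l\notin A:\Sigma_{jl}\ge\theta\}$. Then $|U|\le M/\theta$, so $2M\delta|U|\le\lambda/2$.

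Starting from $\nu^0=e_j$ and $w^0=0$, define
\[
\nu^{t+1}=\nu^t-\sum_{l\in U}\nu^t_l(e_l-\beta^l),\qquad
w^{t+1}=w^t+\sum_{l\in U}\nu^t_le_l .
\]
All these vectors are non-negative, and $\nu^t=e_j-\sum_{l\in U}w^t_l(e_l-\beta^l)$. Multiplying by $\Sigma$ gives
\begin{equation}\label{eq:identity}
\Sigma\nu^t=\Sigma e_j-\sum_{l\in U}w^t_lr^l .
\end{equation}
As $\Sigma\ge0$ has unit diagonal, $\Sigma\nu^t\ge\nu^t$. By \eqref{eq:res}, for every $v\in V$,
\begin{equation}\label{eq:budget}
\nu^t_v+\lambda w^t_v\le\Sigma_{jv}+2M\delta\|w^t\|_1 .
\end{equation}
Summing over $v\in U$ gives $\lambda\|w^t\|_1\le M+\frac\lambda2\|w^t\|_1$. Hence
\[
\|w^t\|_1\le2M/\lambda,\qquad 2M\delta\|w^t\|_1\le\theta .
\]
The increasing sequence $w^t$ therefore has a limit $w$. So $\nu^t$ has a limit $\nu\ge0$, and $\nu$ vanishes on $U$. By \eqref{eq:budget}, $\nu_v\le\Sigma_{jv}+\theta$.

Set $\bar\beta_v=\nu_v$ if $\Sigma_{jv}\ge\theta$, and $\bar\beta_v=0$ otherwise. Then $\bar\beta$ is supported on $A$, and
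\[
0\le\bar\beta\le2\Sigma e_j,\qquad0\le\nu-\bar\beta\le2\theta\one .
\]
In particular $\|\bar\beta\|_1\le2M$. Let $z=\Sigma(e_j-\bar\beta)$. By \eqref{eq:identity}, $z=\sum_lw_lr^l+\Sigma(\nu-\bar\beta)$. So $z\ge-\theta\one$, and $z_a\le\theta+2M\theta\le3M\theta$ for $a\in A$. Directly from the definition of $z$ we also have
\begin{equation}\label{eq:envelope}
-2(\Sigma^2)_{ja}\le z_a\le\Sigma_{ja}.
\end{equation}
Thus the positive entries of $z_A$ are at most $3M\theta$ and sum to at most $M$. The negative entries have absolute values at most $\theta$, with sum at most $2M^2$. Hence $\|z_A\|_2^2\le5M^2\theta$. Finally $z_A=\Sigma_{A,A}(b(j,A)-\bar\beta_A)$, so the variance in the lemma equals
\[
z_A^\top(\Sigma_{A,A})^{-1}z_A\le5M^2\theta/\lambda=\ve.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Lemma~\ref{lem:push} with $A=\pr_\sigma(j)$ gives the second inclusion. For the first, let $\sigma\in\cO_0(\Sigma)$. Regressing along $\sigma$ gives $X=\Lambda X+\xi$ with $\Lambda\ge0$ and uncorrelated $\xi_v$. Let $A=\pr_\sigma(j)$ and let $\beta$ be the $j$th row of $\Lambda$. Then
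\[
r:=\Sigma(e_j-\beta)=\Cov(X,\xi_j)=\Var(\xi_j)\,(I-\Lambda)^{-1}e_j .
\]
Since $\Var(\xi_j)\ge\lambda\|e_j-\beta\|_2^2\ge\lambda$, we have $r\ge\lambda e_j$. Also $r_A=0$. For $a\in A$ this gives $\beta_a\le(\Sigma\beta)_a=\Sigma_{ja}$, so $\|\beta\|_1\le M-1$. Hence $\|\hat r-r\|_\infty\le M\delta$, and $\beta$ satisfies \eqref{eq:LP}.
\end{proof}

\begin{remark}
Coefficients can be estimated at the same rate. Given $\sigma\in\hO$, minimize $(e_j-\beta)^\top\widehat\Sigma(e_j-\beta)$ over $\beta\ge0$ supported on $\pr_\sigma(j)$ with $\|\beta\|_1\le2M$. This problem is convex when $\widehat\Sigma$ is positive semidefinite. Comparison with $\bar\beta$ shows that the excess residual variance is at most $\ve+2(1+2M)^2\delta\le2\ve$, for every $j$.

The rule also adapts to faster decay of correlations, in the sense of \cite{BL08}. Suppose $\sum_v\Sigma_{jv}^p\le M_p$ for all $j$, where $0<p\le1$. Then $\sum_a((\Sigma^2)_{ja})^p\le M_p^2$. By \eqref{eq:envelope}, $\ve$ may be replaced by $2M_p^2(3M\theta)^{2-p}/\lambda$, which has order $((\log m)/n)^{1-p/2}$.
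\end{remark}

\subsection{Orienting an edge}

The next result gives a local condition under which an edge is oriented. It holds however weak or ambiguous the rest of the graph is.

\begin{proposition}
Assume the hypotheses of Theorem~\ref{th:linear}, and let $X=\Lambda X+\xi$ be an acyclic model with $\Lambda\ge0$ and uncorrelated noise. Put $\kappa=\sqrt{\ve/\lambda}$. If there is a $w\in V$ with
\[
\Sigma_{uw}<\lambda\Lambda_{vu}\Sigma_{vw}-3M\kappa,
\]
then $u$ precedes $v$ in every ordering in $\hO$.
\end{proposition}

For example, two uncorrelated parents of $v$ with weights at least $c$ are both found to be ancestors of $v$ once $3M\kappa<\lambda c^2$.

\begin{proof}
The hypothesis implies $M\kappa<\Lambda_{vu}\le1$, so $\theta\le\ve\le\kappa$. Suppose $v$ precedes $u$ in some $\sigma\in\hO$. Let $\tau\in\hO$ be a topological ordering of the model, and put
\[
C=(\pr_\sigma(u)+u)\cap(\pr_\tau(v)+v).
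\]
Then $u,v\in C$. By Lemma~\ref{lem:peel}(a), both $C-u$ and $C-v$ are initial segments of orderings in $\hO$.

The vector $\bar\beta$ of Lemma~\ref{lem:push} is within Euclidean distance $\kappa$ of the regression vector. So all entries of $b(l,C-v)$ are at least $-\kappa$, for every $l$; for $l\in C-v$ this vector is $e_l$. As $\xi_v$ is uncorrelated with $X_{C-v}$, we have $b(v,C-v)=\sum_l\Lambda_{vl}\,b(l,C-v)$. Hence $b(v,C-v)_u\ge\Lambda_{vu}-M\kappa>0$.

The diagonal entries of $K=(\Sigma_{C,C})^{-1}$ lie in $[1,1/\lambda]$, so
\[
b(u,C-u)_v=\frac{K_{vv}}{K_{uu}}\,b(v,C-v)_u\ge\lambda(\Lambda_{vu}-M\kappa).
\]
Apply Lemma~\ref{lem:push} with $j=u$ and $A=C-u$. Then $\bar\beta_v\ge\lambda\Lambda_{vu}-2M\kappa$ and $\Sigma_{uw}\ge\bar\beta_v\Sigma_{vw}-\theta$. This contradicts the hypothesis.
\end{proof}

\subsection{A lower bound}

\begin{proposition}\label{prop:lower}
Let $m$ be sufficiently large and $\lambda=\frac14$. Suppose that either
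\begin{enumerate}
\item[(a)] $M=2$, $\ \log m\le n\le m^{1/2}$ and $\ve=\frac1{50}\sqrt{(\log m)/n}$; or
\item[(b)] $M=\infty$, $\ \log m\le n\le m^{1/4}$ and $\ve=\frac1{32}$.
\end{enumerate}
No procedure based on $n$ samples from $\mathcal N(0,\Sigma)$ achieves $\cO_0(\Sigma)\subseteq\hO\subseteq\cO_\ve(\Sigma)$ with probability at least $2/3$ for every $\Sigma$ that satisfies \eqref{eq:class} and has a CIS ordering.
\end{proposition}

\begin{proof}
We use the second moment method for sparse detection, as in \cite{ITV10}. Let $t=\sqrt{(\log m)/(8n)}$. Put $k=\lfloor1/(2t)\rfloor$ in case (a) and $k=\lfloor1/(4t^2)\rfloor$ in case (b). In both cases $4\ve\le kt^2\le\frac14$ and $k^2\le m^{1/2}$.

Write $Y=X_{m-1}$. For $S\subseteq\{1,\dots,m-2\}$ of size $0$ or $k$, let $P_S$ be the standardized Gaussian law with $\Cov(Y,X_m)=\frac12$, with $\Cov(Y,X_i)=t$ for $i\in S$, and with all other covariances zero. Placing $Y$ last gives a CIS ordering. The smallest eigenvalue is at least $1-\sqrt{1/2}>\frac14$, and the row sums are at most $\frac32+kt$. So \eqref{eq:class} holds.

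The identity ordering is CIS for $P_\emptyset$. If $|S|=k$, the regression of $X_m$ on its predecessors explains variance $1/(4(1-kt^2))$. The best non-negative regression is $Y/2$, because $X_m-Y/2$ is uncorrelated with $Y$ and has non-positive covariance with the other predecessors. It explains variance $\frac14$. The difference exceeds $kt^2/4\ge\ve$, so the identity ordering is not in $\cO_\ve$. Checking whether it lies in $\hO$ would therefore distinguish $P_\emptyset$ from every $P_S$ with error probability at most $\frac13$.

Let $L_S$ be the likelihood ratio of $n$ samples from $P_S$ against $P_\emptyset$. Replace $Y$ by $(2Y-X_m)/\sqrt3$. The covariance matrix under $P_S$ becomes $I+E_S$, where $E_S=e_{m-1}u_S^\top+u_Se_{m-1}^\top$ and $u_S=(2t/\sqrt3)\sum_{i\in S}e_i$. A Gaussian integral gives
\[
\E_{P_\emptyset}[L_SL_{S'}]=\det(I-E_SE_{S'})^{-n/2}
=\big(1-\tfrac43t^2|S\cap S'|\big)^{-n}\le m^{|S\cap S'|/4},
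\]
using $(1-x)^{-1}\le e^{3x/2}$ for $0\le x\le\frac13$. Average over independent uniform $k$-sets $S,S'$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial \cite{Hoe63}. So the average is at most $\exp(k^2m^{1/4}/(m-2))$, which tends to $1$. The mixture of the laws $P_S^{\otimes n}$ therefore approaches $P_\emptyset^{\otimes n}$ in total variation, and no such test exists.
\end{proof}

\section{Noisy recovery for general monotone mechanisms}\label{sec:discrete}

Now let each variable take values in $\cX=\{0,\dots,q-1\}$. For a function $f$ on $\cX^V$, put
\[
\dec(f)=\max_{x\le y}\big(f(x)-f(y)\big),\qquad f^\uparrow(y)=\max_{x\le y}f(x).
\]
The function $f^\uparrow$ is increasing, depends only on coordinates on which $f$ depends, and satisfies $f\le f^\uparrow\le f+\dec(f)$. Also $\dec(f)\le\dec(g)+2\|f-g\|_\infty$. Let $\cO_\ve(P)$ be the set of orderings $\sigma$ such that
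\[
\dec\big(P(X_v\ge a\mid X_{\pr_\sigma(v)}=\cdot\,)\big)\le\ve
\qquad\text{for all }v\in V,\ a\in\cX .
\]

A \emph{pinning} is a condition $X_B=x_B$ with $B\subseteq V$. Two pinnings \emph{agree on $N$} if they fix the same coordinates of $N$ to the same values. A set $N\ni v$ is an \emph{$\eta$-neighborhood} of $v$ if, for any two pinnings that agree on $N$, the conditional laws of $X_v$ are within $\eta$ in total variation. Fix $\alpha>0$ and any function $k:(0,1)\to\mathbb N$. The following assumptions take the place of \eqref{eq:class}.
\begin{enumerate}
\item[(A1)] $P$ has full support, and $P(X_v=x_v\mid X_{V-v}=x_{V-v})\ge\alpha$ for all $v$ and $x$.
\item[(A2)] For every $\eta\in(0,1)$, each $v$ has an $\eta$-neighborhood of size at most $k(\eta)$.
\end{enumerate}
By (A1), any values of $s$ coordinates have probability at least $\alpha^s$, conditionally on any pinning of other coordinates.

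Assumption (A2) is a form of strong spatial mixing \cite{DS87} that refers to no graph and prescribes no rate. The neighborhoods are unknown. It holds for Markov random fields of bounded degree that satisfy Dobrushin's condition with a uniform constant \cite[Chapter 8]{Geo11}. Under (A1) it also holds, with no further limit on the strength of the mechanisms, when every edge spans at most $b$ positions in some topological ordering. Indeed, blocks of length $b$ on the two sides of $v$ can be coupled to agree with probability at least $\alpha^{2b}$, and they then screen $v$ from the outside.

\begin{theorem}\label{th:discrete}
For all $q,\alpha,k$ and $\ve\in(0,1)$ there are a constant $C$ and an algorithm with the following property. Let $P$ satisfy (A1) and (A2), let $\cO(P)\ne\emptyset$, and let $\gamma\in(0,1)$. Given $n\ge C\log(m/\gamma)$ independent samples, the algorithm constructs in time $Cm^2n$ a hereditary rule that can be evaluated in time $C$. With probability at least $1-\gamma$, the set $\hO$ of accepted orderings satisfies
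\[
\cO(P)\subseteq\hO\subseteq\cO_\ve(P).
\]
\end{theorem}

Time is counted in arithmetic operations and table lookups. We assume the hypotheses of the theorem for the rest of this section, and begin with two lemmas on neighborhoods.

\subsection{Finding neighborhoods}

\begin{lemma}\label{lem:joint}
Suppose $W$ contains an $\eta$-neighborhood of each $v\in S$. For any two pinnings that agree on $W$, the conditional laws of $X_S$ are within $|S|\eta$ in total variation.
\end{lemma}

\begin{proof}
Reveal the unpinned coordinates of $S$ one at a time, using an optimal coupling at each step. As long as the revealed values coincide, the enlarged pinnings agree on $W$. So each step fails with probability at most $\eta$.
\end{proof}

Screening by correlations is a known way to speed up the learning of Markov random fields \cite{BMS13}. Here association makes it valid without any lower bound on the strength of interactions.

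\begin{lemma}\label{lem:nbhd}
For each $\eta\in(0,1)$ there are $\tau>0$ and $\bar k(\eta)$, depending only on $\eta,q,\alpha,k$, with the following property. From estimates of all covariances $\Cov(X_u,X_v)$ with error at most $\tau/4$, one can compute $\eta$-neighborhoods $N_\eta(v)$ of size at most $\bar k(\eta)$ such that $u\in N_\eta(v)$ if and only if $v\in N_\eta(u)$.
\end{lemma}

\begin{proof}
Let $r=k(\eta/3)$ and $\tau=\eta\alpha^r/(12r^2)$. Form a graph $\Gamma$ by joining $u\ne v$ when their estimated covariance is at least $3\tau/4$. Adjacent pairs have covariance at least $\tau/2$, and the other pairs have covariance less than $\tau$. Let $N_\eta(v)$ be the ball of radius $r$ around $v$ in $\Gamma$. Symmetry is clear.

Put $\eta'=\tau/(3q^2)$. If $u$ lies outside an $\eta'$-neighborhood of $v$, then $|\E[X_v\mid X_u]-\E X_v|\le q\eta'$, so $\Cov(X_u,X_v)\le q^2\eta'<\tau/2$. Thus $\Gamma$ has degree at most $k(\eta')$, and we may take $\bar k(\eta)=(k(\eta')+1)^r$.

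Let $N$ be an $(\eta/3)$-neighborhood of $v$ with $|N|\le r$. Let $N_0\subseteq N_\eta(v)$ be the component of $v$ in the subgraph of $\Gamma$ induced by $N$, and put $N_1=N\setminus N_0$. For $i=0,1$, let $f_i$ be the indicator of an event depending on $X_{N_i}$, and let $h_i=\sum_{u\in N_i}X_u$. The functions $h_i\pm f_i$ are increasing and $X$ is associated. Hence, as in Newman's inequality \cite{New80},
\begin{equation}\label{eq:newman}
|\Cov(f_0,f_1)|\le\Cov(h_0,h_1)\le r^2\tau .
\end{equation}
Indeed, $2\Cov(h_0,h_1)\pm2\Cov(f_0,f_1)$ is the sum of $\Cov(h_0+f_0,h_1\pm f_1)$ and $\Cov(h_0-f_0,h_1\mp f_1)$.

Take any pinning, and let $D_0,D_1$ be its restrictions to $N_0,N_1$. Replacing it by $D_0\cap D_1$ changes the law of $X_v$ by at most $\eta/3$. For an event $E$ depending on $X_v$, apply \eqref{eq:newman} to the pairs $(E\cap D_0,D_1)$ and $(D_0,D_1)$. Since $P(D_0\cap D_1)\ge\alpha^r$,
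\[
|P(E\mid D_0\cap D_1)-P(E\mid D_0)|\le2r^2\tau\alpha^{-r}=\eta/6 .
\]
So two pinnings that agree on $N_0$ give laws within $2(\eta/3+\eta/6)=\eta$.
\end{proof}

\subsection{The rule}

Fix the constants
\[
k_0=\bar k(\ve/4),\qquad
\zeta=\frac{\ve\,\alpha^{k_0/2}}{16k_0},\qquad
T=\Big\lceil\frac{2\alpha^{-k_0}}{\zeta^2}\Big\rceil,\qquad
\delta=\frac{\ve}{72T}.
\]
Put $s_0=1$, $s_{t+1}=s_t\bar k(\delta/s_t)$, $s=k_0s_T$ and $w=s\,\bar k(\delta/s)$. None of these depends on $m$. Write $N(v)=N_{\ve/4}(v)$, and define
\begin{align*}
S_0(j)&=\{j\},& S_{t+1}(j)&=\bigcup_{v\in S_t(j)}N_{\delta/s_t}(v)\quad(t<T),\\
S(l)&=\bigcup_{j\in N(l)}S_T(j),& W(l)&=\bigcup_{v\in S(l)}N_{\delta/s}(v).
\end{align*}
The sets $S_t(j)$ increase with $t$, and $N(l)\subseteq S(l)\subseteq W(l)$. Their sizes satisfy $|S_t(j)|\le s_t$, $|S(l)|\le s$ and $|W(l)|\le w$.

The algorithm builds these sets from the first half of the sample, using Lemma~\ref{lem:nbhd} for at most $T+2$ values of $\eta$. It aborts if a set exceeds its size bound. From the second half it computes the empirical law of each $X_{W(l)}$. Let $\widehat\E$ denote empirical expectation. We let $(l,A)$ pass if there is a set $B$ with
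\[
A\cap W(l)\subseteq B\subseteq W(l)-l
\]
such that
\begin{equation}\label{eq:rule}
\dec\big(\widehat\E[\varphi\mid X_B=\cdot\,]\big)\le4\delta
\quad\text{for every increasing }\varphi:\cX^{S(l)}\to[0,1].
\end{equation}
The set $B$ may contain variables outside $A$, which makes the rule hereditary. Each such $\varphi$ is a convex combination of increasing indicator functions, and $\dec$ is convex. So the rule can be evaluated in time independent of $m$.

By Hoeffding's inequality and a union bound, for $C$ large the following hold with probability at least $1-\gamma$. All covariances are estimated as accurately as Lemma~\ref{lem:nbhd} requires, and the empirical law of each $X_{W(l)}$ is within $\delta\alpha^w/2$ of its true law in total variation. We work on this event from now on. Empirical conditional laws inside $W(l)$ are then defined and within $\delta$ of the true ones. Together with Lemma~\ref{lem:joint}, this gives
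\begin{equation}\label{eq:local}
\big\|\widehat\E[\varphi\mid X_{H\cap W(l)}=\cdot\,]-\E_H\varphi\big\|_\infty\le2\delta
\end{equation}
for every $H\subseteq V$ and every $\varphi:\cX^{S(l)}\to[0,1]$.

\subsection{Correctness of the rule}

\begin{proof}[Proof of Theorem~\ref{th:discrete}]
The running time is dominated by the computation of the covariances.

Let $\sigma\in\cO(P)$, $l\in V$ and $H=\pr_\sigma(l)$. By Lemma~\ref{lem:preserve}(a), $\E_H\varphi$ is increasing whenever $\varphi$ is. So \eqref{eq:local} shows that $B=H\cap W(l)$ satisfies \eqref{eq:rule}. This proves $\cO(P)\subseteq\hO$.

Now let $\sigma\in\hO$. Fix $j\in V$ and $a\in\cX$. Let $A=\pr_\sigma(j)$, and let $\varphi_0$ be the indicator of $\{x_j\ge a\}$. We must prove $\dec(\E_A\varphi_0)\le\ve$. Split the neighborhood of $j$ into
\[
D=N(j)\cap A,\qquad K=N(j)\setminus A .
\]
For each $l\in K$ the pair $(l,A)$ passes, by heredity. Let $B_l$ be a set satisfying \eqref{eq:rule} for this pair, and put
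\[
H_l=B_l\cup(V\setminus W(l)),\qquad\Pi_l=\E_{H_l}.
\]
Then $A\subseteq H_l$ and $l\notin H_l$. By symmetry $j\in N(l)$, so $S_T(j)\subseteq S(l)$. From \eqref{eq:rule} and \eqref{eq:local},
\begin{equation}\label{eq:one}
\dec(\Pi_l\varphi)\le8\delta
\quad\text{for every increasing }\varphi:\cX^{S_T(j)}\to[0,1].
\end{equation}
We carry out a finite version of the alternating projections of Lemma~\ref{lem:preserve}(b).

\smallskip
\emph{Step 1: short products nearly preserve monotonicity.} We claim that for $t\le T$ and any $l_1,\dots,l_t\in K$, there is an increasing $\varphi_t:\cX^{S_t(j)}\to[0,1]$ with
\[
\|\Pi_{l_t}\cdots\Pi_{l_1}\varphi_0-\varphi_t\|_\infty\le9t\delta .
\]
This holds for $t=0$. Given $\varphi_t$ with $t<T$, let $g$ be obtained from $\Pi_{l_{t+1}}\varphi_t$ by setting all coordinates outside $S_{t+1}(j)$ to $0$. By Lemma~\ref{lem:joint}, this changes the function by at most $\delta$. By \eqref{eq:one}, $\dec(g)\le8\delta$. So $\varphi_{t+1}=g^\uparrow$ is within $9\delta$ of $\Pi_{l_{t+1}}\varphi_t$. Conditional expectations do not increase $\|\cdot\|_\infty$, and the claim follows. Consequently, every product $\Pi$ of at most $T$ of the operators $\Pi_l$ satisfies
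\begin{equation}\label{eq:product}
\dec(\Pi\varphi_0)\le18T\delta=\ve/4 .
\end{equation}

\smallskip
\emph{Step 2: a short product suffices.} Fix $x\le y$ in $\cX^V$. Let $X^x$ be the vector $X$ with its coordinates in $D$ overwritten by $x_D$, and define $X^y$ likewise. The density of $X^x$ with respect to $P$ is
\[
\rho^x(z)=\frac{\one\{z_D=x_D\}}{P(X_D=x_D\mid X_{V\setminus D}=z_{V\setminus D})}.
\]
It has mean $1$ and is at most $\alpha^{-k_0}$, so $\|\rho^x\|^2\le\alpha^{-k_0}$. The same holds for $\rho^y$. Since $X^x\le X^y$, every function $f$ satisfies
\begin{equation}\label{eq:coupling}
\langle\rho^x-\rho^y,f\rangle\le\dec(f).
\end{equation}

Start from $(\rho,\rho')=(\rho^x,\rho^y)$. While some $l\in K$ has
\[
\|\rho-\Pi_l\rho\|^2+\|\rho'-\Pi_l\rho'\|^2>\zeta^2,
\]
replace $(\rho,\rho')$ by $(\Pi_l\rho,\Pi_l\rho')$. By Pythagoras, each step lowers $\|\rho\|^2+\|\rho'\|^2$ by more than $\zeta^2$. The process therefore stops within $T$ steps. From now on $(\rho,\rho')$ denotes the final pair. The $\Pi_l$ are self-adjoint, so \eqref{eq:product} and \eqref{eq:coupling} give
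\begin{equation}\label{eq:ordered}
\langle\rho,\varphi_0\rangle-\langle\rho',\varphi_0\rangle\le\ve/4 .
\end{equation}
Both functions are still probability densities. Since $D\subseteq H_l$ for every $l\in K$, the density $\rho$ still vanishes outside $\{z_D=x_D\}$, and $\rho'$ outside $\{z_D=y_D\}$.

\smallskip
\emph{Step 3: the final densities give the right conditional probabilities.} For $J\subseteq K$, let $Z_Jf$ be the function $f$ with the coordinates in $J$ set to $0$. By (A1), $\|Z_Jf\|\le\alpha^{-k_0/2}\|f\|$. For $l\in K\setminus J$, the function $\Pi_l\rho$ does not depend on coordinate $l$. Hence
\[
\|(Z_J-Z_{J+l})\rho\|=\|(Z_J-Z_{J+l})(\rho-\Pi_l\rho)\|\le2\alpha^{-k_0/2}\zeta .
\]
Adding the elements of $K$ one at a time gives $\|\rho-Z_K\rho\|\le2k_0\alpha^{-k_0/2}\zeta=\ve/8$. As $Z_K\rho$ is a function of $X_{V\setminus K}$, it follows that $\|\rho-\E_{V\setminus K}\rho\|\le\ve/8$. Therefore
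\[
|\langle\rho,\varphi_0\rangle-\langle\rho,\E_{V\setminus K}\varphi_0\rangle|
=|\langle\rho-\E_{V\setminus K}\rho,\varphi_0\rangle|\le\ve/8 .
\]
If $z_D=x_D$, the pinnings $X_{V\setminus K}=z_{V\setminus K}$ and $X_A=x_A$ agree on $N(j)$. So on the support of $\rho$, the function $\E_{V\setminus K}\varphi_0$ is within $\ve/4$ of the number $(\E_A\varphi_0)(x)$. We conclude that
\[
|\langle\rho,\varphi_0\rangle-(\E_A\varphi_0)(x)|\le3\ve/8,
\]
and likewise for $\rho'$ and $y$. With \eqref{eq:ordered}, this gives $(\E_A\varphi_0)(x)-(\E_A\varphi_0)(y)\le\ve$. Hence $\sigma\in\cO_\ve(P)$.
\end{proof}

\begin{corollary}
With probability at least $1-\gamma$, the algorithm of Theorem~\ref{th:discrete} yields the following, in additional time $O(m^3)$.
\begin{enumerate}
\item[(a)] A list of pairs $(u,v)$ such that $u$ is an ancestor of $v$ in every monotone DAG for $P$. The list contains every pair for which $u$ precedes $v$ throughout $\cO_\ve(P)$.
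\item[(b)] An ordering $\sigma$ and a monotone Bayesian network along $\sigma$ of in-degree at most $k_0$. Its conditional survival functions are within $2\ve$ of $P(X_j\ge a\mid X_{\pr_\sigma(j)}=\cdot\,)$, uniformly over nodes, levels and configurations.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), compute $\cl(v)$ for every $v$ by Lemma~\ref{lem:peel}, and use the two inclusions. For (b), peel towards $\emptyset$ to obtain $\sigma$, and give $j$ the parents $D=N(j)\cap\pr_\sigma(j)$. Let $f_a$ be the true survival function in the statement, and let $\hat f_a$ be the empirical probability of $X_j\ge a$ given $X_D$. Then $\|\hat f_a-f_a\|_\infty\le\ve/4+\delta$. The functions $\hat f_a^\uparrow$ increase in $x_D$, decrease in $a$, and equal $1$ for $a=0$. So they define a monotone mechanism. Finally,
\[
\|\hat f_a^\uparrow-f_a\|_\infty\le\|\hat f_a-f_a\|_\infty+\dec(f_a)\le2\ve.\qedhere
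\]
\end{proof}

\begin{remark}
The constant in Theorem~\ref{th:discrete} is explicit but very large, since $\bar k$ is iterated $T$ times. The content of the theorem is its dependence on $m$. We do not know whether, under exponential mixing, the dependence on $1/\ve$ can be made polynomial, as it is in Theorem~\ref{th:linear}.
\end{remark}

\end{document}
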